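\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\diag}{diag}

\title[Asymptotic normality for switching diffusions]
{A short proof of asymptotic normality for ergodic diffusions with Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
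\subjclass[2020]{Primary 62M05, 62F12; Secondary 60J60}
\keywords{Asymptotic normality, divided differences, Gaussian quasi-likelihood,
high-frequency sampling, Markovian switching}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cheng and Masuda that the Gaussian
quasi-maximum likelihood estimator of an ergodic switching diffusion is
asymptotically normal. Divided differences put the log quasi-likelihood ratio
into an exact quadratic shape on the whole parameter space. One inequality then
gives consistency and both rates of convergence, and completing the square gives
the limit law.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns joint estimation of the drift and diffusion parameters of
\begin{equation}\label{eq:sde}
 dX_t=b(X_t,Z_t,\alpha_{Z_t})\,dt+\sigma(X_t,Z_t,\gamma_{Z_t})\,dw_t,
\end{equation}
where $w$ is a Wiener process and a finite Markov chain $Z$ selects the current
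regime. The books \cite{MY,YZ} treat the theory and applications of such
equations. The pair $(X,Z)$ is recorded at the times $t_j=jh$, $0\le j\le n$,
and the mesh $h=h_n$ satisfies
\begin{equation}\label{eq:design}
 T_n:=nh\to\infty,\qquad nh^2\to0 .
\end{equation}

Cheng and Masuda \cite[Theorem 3.2]{CM} proved that, in the ergodic case, the
Gaussian quasi-maximum likelihood estimator is asymptotically normal, at rate
$\sqrt{nh}$ for $\alpha$ and $\sqrt n$ for $\gamma$. Their argument follows
Kessler \cite{Kes}. It starts from expansions of four conditional moments of an
increment. Consistency is proved first for $\gamma$ and then for $\alpha$, each
time with its own normalization, tightness argument and use of the argmax
theorem. The score equation is then expanded, which calls for the limit of the
Hessian and a uniform bound on third derivatives.

Treating the two rates in turn is also the practice in other recent work. It
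appears in the consistency proof of Nguyen \cite[Appendix C]{Ng} for diffusions
without switching. Yoshida's simplified quasi-likelihood analysis is likewise
applied to one block of parameters at a time \cite[Remark 2.1]{Y21}, and it rests
on the large deviation inequality of \cite{Y11}. A general theory of estimators
with mixed rates is given in \cite{Rad}. For switching models, Cheng has since
studied staged estimators under pure-jump noise \cite{C1}, and local asymptotic
normality of the exact likelihood under stronger conditions on the coefficients
\cite{C2}.

We prove the theorem of \cite{CM}, under its original hypotheses, without
separating the rates. Let $\HH_n$ be the log quasi-likelihood and $D_n$ the
diagonal matrix of rates. Elementary algebra gives, for \emph{every} parameter
value $\theta$,
\begin{equation}\label{eq:identity}
 \HH_n(\theta)-\HH_n(\ts)=u^\top\Delta_n(\theta)-\tfrac12\,u^\top\Gamma_n(\theta)u,
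 \qquad u=D_n(\theta-\ts).
\end{equation}
Here $\Delta_n$ is a normalized sum of residuals, and $\Gamma_n$ is a diagonal
matrix whose entries are weighted averages of squared divided differences. Unlike
the negative Hessian, $\Gamma_n$ always has a limit that is positive definite on
the whole parameter space. Since the left side of \eqref{eq:identity} is
nonnegative at the estimator, $u$ is bounded in probability there. The same
identity then yields the limit law. We therefore need no preliminary consistency
proof, no argmax theorem, no tightness criterion in a function space, and no
Hessian or third derivative of $\HH_n$. Only two conditional moments are expanded,
and no estimate has to distinguish sampling intervals with and without a switch.

The contribution is the use of \eqref{eq:identity} on the whole parameter space
and for both rates at once. The supporting devices are known. Expansion of
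conditional moments by the generator is used in \cite{FZ,Kes}, and comparison of
observed increments with Wiener increments is standard in high-frequency
statistics \cite{GJ,JP}. A global quadratic bound on the limiting contrast is the
nondegeneracy condition of \cite{Y11,Y21}. Our bound on $\Delta_n$ is an
elementary form of the Sobolev inequality argument used there. The last step,
comparison with the maximizer of a quadratic, is that of
\cite[Section VII.1]{Pol} and \cite[Theorem 5.23]{vdV}. All these steps are
carried out below. The results we import are Dynkin's formula, the
Burkholder--Davis--Gundy inequality, the ergodic theorem and the martingale
central limit theorem.

Section \ref{sec:setup} fixes the model and the assumptions, Section
\ref{sec:gql} states the theorem, and Section \ref{sec:proofs} contains the
proofs.

\section{Model setup}\label{sec:setup}

We work on a filtered probability space
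$(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ under the usual conditions.
Equation \eqref{eq:sde} has the following components.
\begin{itemize}
\item $w$ is a real $(\mathcal F_t)$-Wiener process, and $X_0$ is real and
 $\mathcal F_0$-measurable.
\item $Z$ is a right-continuous $(\mathcal F_t)$-Markov chain on
 $S=\{1,\dots,N\}$ with generator $Q=(q_{ik})$, independent of $w$.
\item Each $\alpha_i$ and each $\gamma_i$ ranges over a compact interval. The
 parameter $\theta=(\alpha,\gamma)=(\alpha_1,\dots,\alpha_N,\gamma_1,\dots,\gamma_N)$
 ranges over the product $\Theta$ of these intervals, and the true value $\ts$ is
 an interior point.
\end{itemize}
In \cite{CM}, $X_0$ is also taken independent of $Z$, which we do not need. All
probabilities refer to $\ts$. We write $Y=(X,Z)$ and
$\E^{j-1}=\E(\,\cdot\mid\mathcal F_{t_{j-1}})$, and $\|\cdot\|_p$ is the norm of
$L^p(\mathbb P)$. The letter $C$ denotes constants that do not depend on $n$.

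The next three assumptions are those of \cite{CM}.

\begin{assumption}\label{as:smooth}
\leavevmode
\begin{enumerate}
\item $b$ and $\sigma$ are Lipschitz and of linear growth in $x$, uniformly in
 their other arguments.
\item $b$ and $\sigma$ are $C^2$ in $x$ and $C^3$ in the parameter, and
 $\sigma>0$. The functions $\sigma^{-1}$,
 $\partial_{\alpha_i}^k\partial_x^lb$ and $\partial_{\gamma_i}^k\partial_x^l\sigma$,
 for $0\le k\le3$ and $0\le l\le2$, are bounded in absolute value by $C(1+|x|)^C$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:erg}
$Q$ is irreducible. The Markov process $Y$ has exactly one invariant probability
measure $\nu$, the law of $Y_0$ is $\nu$, and $X_0$ has moments of all orders.
\end{assumption}

\begin{assumption}\label{as:id}
If $b(\cdot,i,\alpha_i)=b(\cdot,i,\alpha_i^\star)$ almost everywhere for every
$i$, then $\alpha=\alpha^\star$. If
$\sigma^2(\cdot,i,\gamma_i)=\sigma^2(\cdot,i,\gamma_i^\star)$ almost everywhere
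for every $i$, then $\gamma=\gamma^\star$.
\end{assumption}

As in the proof in \cite{CM}, ``almost everywhere'' refers to $\nu(dx,i)$; see
also Remark \ref{rem:null}.

We recall two standard consequences of Assumptions \ref{as:smooth} and
\ref{as:erg}. Write $\nu(f)=\sum_i\int f(x,i)\,\nu(dx,i)$. First, $Y$ is
stationary, and it is ergodic because its invariant law is unique
\cite[Chapter 3]{DZ}. By the ergodic theorem,
\begin{equation}\label{eq:birkhoff}
 \frac1T\int_0^Tf(Y_s)\,ds\to\nu(f)\quad\text{in }L^1(\mathbb P)
 \text{ as }T\to\infty,\qquad f\in L^1(\nu).
\end{equation}
Second, put $b_\star(x,i)=b(x,i,\alpha_i^\star)$,
$\sigma_\star(x,i)=\sigma(x,i,\gamma_i^\star)$ and
\[
 \cA\varphi(x,i)=b_\star(x,i)\,\partial_x\varphi(x,i)
 +\tfrac12\sigma_\star^2(x,i)\,\partial_x^2\varphi(x,i)
 +\sum_{k\in S}q_{ik}\varphi(x,k).
\]
If $\varphi$ is $C^2$ in $x$ and $\varphi,\partial_x\varphi,\partial_x^2\varphi$
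have polynomial growth, then Dynkin's formula holds:
\begin{equation}\label{eq:dynkin}
 \E(\varphi(Y_{t+s})\mid\mathcal F_t)
 =\varphi(Y_t)+\int_0^s\E(\cA\varphi(Y_{t+r})\mid\mathcal F_t)\,dr .
\end{equation}
This follows from It\^o's formula for switching diffusions \cite[Chapter 2]{YZ}.
The local martingales in that formula are square-integrable martingales, since
$\nu$ has moments of all orders.

\section{Gaussian quasi-likelihood inference}\label{sec:gql}

Set $\mu_{j-1}(\alpha)=X_{t_{j-1}}+h\,b(Y_{t_{j-1}},\alpha_{Z_{t_{j-1}}})$ and
$\sigma_{j-1}(\gamma)=\sigma(Y_{t_{j-1}},\gamma_{Z_{t_{j-1}}})$. Up to an
additive constant, the Gaussian log quasi-likelihood is
\begin{equation}\label{eq:H}
 \HH_n(\theta)=-\frac12\sum_{j=1}^n\left\{\log\sigma_{j-1}^2(\gamma)
 +\frac{(X_{t_j}-\mu_{j-1}(\alpha))^2}{h\,\sigma_{j-1}^2(\gamma)}\right\}.
\end{equation}
Let $\hat\theta_n$ be any measurable maximizer of $\HH_n$ over $\Theta$.

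We index the coordinates of $\R^{2N}$ by $(a,i)\in\{1,2\}\times S$, with $(1,i)$
for $\alpha_i$ and $(2,i)$ for $\gamma_i$. Let
$D_n=\diag(\sqrt{nh}\,I_N,\sqrt n\,I_N)$ and $\cI(\ts)=\diag(G_{a,i})$, where
\begin{equation}\label{eq:G}
 G_{1,i}=\int_\R\frac{(\partial_{\alpha_i}b(x,i,\alpha_i^\star))^2}
 {\sigma^2(x,i,\gamma_i^\star)}\,\nu(dx,i),\qquad
 G_{2,i}=\int_\R\frac{(\partial_{\gamma_i}\sigma^2(x,i,\gamma_i^\star))^2}
 {2\sigma^4(x,i,\gamma_i^\star)}\,\nu(dx,i).
\end{equation}
The statement in \cite{CM} involves $\cI(\ts)^{-1}$, so it presupposes that
every $G_{a,i}$ is positive. We make this explicit.

\begin{theorem}[Cheng and Masuda]\label{thm:main}
Let \eqref{eq:design} and Assumptions \ref{as:smooth}--\ref{as:id} hold, with
$\cI(\ts)$ invertible. Then
\[
 D_n(\hat\theta_n-\ts)\cil N\bigl(0,\cI(\ts)^{-1}\bigr).
\]
\end{theorem}

Let $\nu_n$ be the empirical measure,
$\nu_n(f)=n^{-1}\sum_{j=1}^nf(Y_{t_{j-1}})$. Define $\hat\cI_n$ by putting
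$(\hat\theta_n,\nu_n)$ in place of $(\ts,\nu)$ in \eqref{eq:G}. We also recover
\cite[Corollary 3.3]{CM}.

\begin{corollary}\label{cor:student}
Under the same hypotheses, $\hat\cI_n\cip\cI(\ts)$ and
$\hat\cI_n^{1/2}D_n(\hat\theta_n-\ts)\cil N(0,I_{2N})$.
\end{corollary}

\begin{remark}\label{rem:null}
Both results also hold if Assumption \ref{as:id} is read with respect to
Lebesgue measure. Section \ref{sec:null} shows that the two readings are
equivalent under the other hypotheses.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

Let $\cP$ be the algebra of continuous functions $f(x,z,\theta)$ on
$\R\times S\times\Theta$ such that $|f|\le C(1+|x|)^C$ for some $C$. Let $\cP_0$
consist of those that do not depend on $\theta$. For $f\in\cP_0$ and $p\ge1$,
stationarity gives
\begin{equation}\label{eq:cont}
 \sup_{t\ge0}\,\sup_{0\le s\le h}\|f(Y_{t+s})-f(Y_t)\|_p
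 =\sup_{0\le s\le h}\|f(Y_s)-f(Y_0)\|_p\to0 .
\end{equation}
Indeed, $f(Y_s)\to f(Y_0)$ almost surely as $s\downarrow0$, while
$\|f(Y_s)\|_{2p}$ is finite and constant in $s$.

\begin{lemma}\label{lem:lln}
Let $f\in\cP$ and $f_\theta=f(\cdot,\theta)$. Then $\nu(f_\theta)$ is continuous
in $\theta$, and
\[
 \sup_{\theta\in\Theta}|\nu_n(f_\theta)-\nu(f_\theta)|\cip0 .
\]
\end{lemma}

\begin{proof}
For fixed $\theta$, \eqref{eq:cont} shows that
$\nu_n(f_\theta)-T_n^{-1}\int_0^{T_n}f_\theta(Y_s)\,ds\to0$ in $L^1$. Hence
$\nu_n(f_\theta)\to\nu(f_\theta)$ in $L^1$ by \eqref{eq:birkhoff}. Let
$\omega_\delta=\sup_{|\theta-\theta'|\le\delta}|f_\theta-f_{\theta'}|$. By
dominated convergence, $\nu(\omega_\delta)\to0$ as $\delta\downarrow0$, which
gives the continuity. The supremum over $\Theta$ exceeds the maximum over a
finite $\delta$-net by at most $\nu_n(\omega_\delta)+\nu(\omega_\delta)$, whose
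mean is $2\nu(\omega_\delta)$. Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

Define the standardized residuals and Wiener increments
\[
 \varepsilon_j=\frac{X_{t_j}-\mu_{j-1}(\alpha^\star)}{\sqrt h\,\sigma_{j-1}(\gamma^\star)},
 \qquad \eta_j=\frac{w_{t_j}-w_{t_{j-1}}}{\sqrt h}.
\]
The polynomials $\psi_1(x)=x$ and $\psi_2(x)=(x^2-1)/\sqrt2$ are centered and
orthonormal under $N(0,1)$. Put
\[
 M_{a,n}(f)=\frac1{\sqrt n}\sum_{j=1}^nf(Y_{t_{j-1}})\,\psi_a(\varepsilon_j),
 \qquad a=1,2.
\]

\begin{lemma}\label{lem:clt}
There is a constant $C$ such that, for all $f,f_1,f_2\in\cP_0$:
\begin{enumerate}
\item[(i)] $\|M_{a,n}(f)\|_2\le C\,\nu(f^4)^{1/4}$ for all $n$ and $a=1,2$;
\item[(ii)] $M_{1,n}(f_1)+M_{2,n}(f_2)\cil N\bigl(0,\nu(f_1^2+f_2^2)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a$ and let $r_j=\psi_a(\varepsilon_j)-\psi_a(\eta_j)$. We first show that
\begin{equation}\label{eq:r}
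 \max_j\|r_j\|_4\to0,\qquad \max_j\|\E^{j-1}r_j\|_4=O(h).
\end{equation}
Write $t=t_{j-1}$. All estimates below are uniform in $j$. By \eqref{eq:sde},
\[
 \sigma_\star(Y_t)(\varepsilon_j-\eta_j)
 =\frac1{\sqrt h}\int_t^{t+h}\{b_\star(Y_s)-b_\star(Y_t)\}\,ds
 +\frac1{\sqrt h}\int_t^{t+h}\{\sigma_\star(Y_s)-\sigma_\star(Y_t)\}\,dw_s .
\]
For $p\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
$\|\int_t^{t+h}K_s\,dw_s\|_p\le C_p\sqrt h\sup_s\|K_s\|_p$. So the right side
tends to zero in every $L^p$, by \eqref{eq:cont}. Since $\sigma_\star(Y_t)^{-1}$
and $\eta_j$ have moments of all orders, H\"older's inequality gives the first
half of \eqref{eq:r}.

For $\varphi=x$ and $\varphi=x^2$ we have $\cA\varphi=b_\star$ and
$\cA\varphi=2xb_\star+\sigma_\star^2$, respectively. By Assumption
\ref{as:smooth}, formula \eqref{eq:dynkin} applies to both $\varphi$ and
$\cA\varphi$. Hence
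\[
 \E^{j-1}\varphi(Y_{t+h})-\varphi(Y_t)-h\,\cA\varphi(Y_t)
 =\int_0^h(h-s)\,\E^{j-1}\cA^2\varphi(Y_{t+s})\,ds,
\]
and the $L^p$ norm of the right side is at most $h^2\|\cA^2\varphi(Y_0)\|_p$.
With $\mu=X_t+hb_\star(Y_t)$, it follows that, in every $L^p$,
\[
 \E^{j-1}X_{t+h}=\mu+O(h^2),\qquad
 \E^{j-1}X_{t+h}^2=\mu^2+h\sigma_\star^2(Y_t)+O(h^2).
\]
By H\"older's inequality again, $\E^{j-1}\varepsilon_j=O(h^{3/2})$ and
$\E^{j-1}\varepsilon_j^2=1+O(h)$ in every $L^p$. As $\E^{j-1}\psi_a(\eta_j)=0$,
this proves the second half of \eqref{eq:r}.

Let $W_{a,n}(f)$ be the sum $M_{a,n}(f)$ with $\eta_j$ in place of
$\varepsilon_j$. Split $r_j$ into $r_j-\E^{j-1}r_j$ and $\E^{j-1}r_j$. Use
orthogonality of martingale differences for the first part and the triangle
inequality for the second:
\[
 \|M_{a,n}(f)-W_{a,n}(f)\|_2\le\nu(f^4)^{1/4}
 \Bigl(\max_j\|r_j\|_4+\sqrt n\,\max_j\|\E^{j-1}r_j\|_4\Bigr).
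\]
The bracket tends to zero by \eqref{eq:r} and $nh^2\to0$. It therefore suffices
to prove (i) and (ii) for $W_{a,n}$.

For (i), $\|W_{a,n}(f)\|_2=\nu(f^2)^{1/2}\le\nu(f^4)^{1/4}$. For (ii), the
summands $\zeta_j=n^{-1/2}\sum_af_a(Y_{t_{j-1}})\psi_a(\eta_j)$ satisfy
\[
 \E^{j-1}\zeta_j=0,\qquad
 \sum_{j=1}^n\E^{j-1}\zeta_j^2=\nu_n(f_1^2+f_2^2)\cip\nu(f_1^2+f_2^2),\qquad
 \sum_{j=1}^n\E\zeta_j^4=O(n^{-1}),
\]
where the limit comes from Lemma \ref{lem:lln}. The martingale central limit
theorem \cite[Theorem VIII.1]{Pol} says that the row sums of a martingale
difference array converge in law to $N(0,v)$ if the summed conditional variances
converge in probability to a constant $v$ and the conditional Lindeberg condition
holds. That condition follows from the fourth-moment bound, so (ii) is proved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{The quadratic identity}

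For $i\in S$, define the following functions of $(x,z,\theta)$:
\[
 \rho_i=\frac{\sigma^2(x,i,\gamma_i^\star)}{\sigma^2(x,i,\gamma_i)},\qquad
 d_{1,i}=\frac{b(x,i,\alpha_i)-b(x,i,\alpha_i^\star)}
 {(\alpha_i-\alpha_i^\star)\,\sigma_\star(x,i)}\,1_{\{z=i\}},\qquad
 d_{2,i}=\frac{1-\rho_i}{\sqrt2\,(\gamma_i-\gamma_i^\star)}\,1_{\{z=i\}} .
\]
A divided difference $\{F(v)-F(v^\star)\}/(v-v^\star)$ is understood as
$\int_0^1F'(v^\star+s(v-v^\star))\,ds$, which also defines it at $v=v^\star$. For
$\rho>0$, let
\[
 \kappa(\rho)=\int_0^1\frac{2s\,ds}{1-s+s\rho},\qquad\text{so that}\qquad
 \rho-1-\log\rho=\tfrac12(1-\rho)^2\kappa(\rho).
\]
Note that $\kappa(1)=1$ and $0<\kappa(\rho)\le2/\rho$. Put
\[
 f_{1,i}=\rho_id_{1,i},\qquad f_{2,i}=d_{2,i},\qquad
 g_{1,i}=\rho_id_{1,i}^2,\qquad g_{2,i}=\kappa(\rho_i)\,d_{2,i}^2 .
\]
By Assumption \ref{as:smooth} and the integral form of the divided differences,
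these functions belong to $\cP$. So do $\partial_{\alpha_i}f_{a,i}$,
$\partial_{\gamma_i}f_{a,i}$ and $\partial_{\alpha_i}\partial_{\gamma_i}f_{a,i}$.
Define
\[
 \Delta_n(\theta)=\bigl(M_{a,n}(f_{a,i}(\cdot,\theta))\bigr)_{a,i},\qquad
 \Gamma_n(\theta)=\diag\bigl(\nu_n(g_{a,i}(\cdot,\theta))\bigr).
\]

We now verify \eqref{eq:identity}. Let $u=D_n(\theta-\ts)$. On
$\{Z_{t_{j-1}}=i\}$, evaluate $\rho=\rho_i$ and $d_{a,i}$ at
$(Y_{t_{j-1}},\theta)$, and put $m_a=u_{a,i}d_{a,i}/\sqrt n$. Then
$m_2=(1-\rho)/\sqrt2$, and the quotient in the $j$th term of \eqref{eq:H} equals
$\rho(\varepsilon_j-m_1)^2$. So the $j$th term of $\HH_n(\theta)-\HH_n(\ts)$ is
\begin{align*}
 &\tfrac12\bigl\{\log\rho+\varepsilon_j^2-\rho(\varepsilon_j-m_1)^2\bigr\}\\
 &\qquad=\rho m_1\varepsilon_j+\tfrac12(1-\rho)(\varepsilon_j^2-1)
   -\tfrac12\rho m_1^2-\tfrac12(\rho-1-\log\rho)\\
 &\qquad=\rho m_1\psi_1(\varepsilon_j)+m_2\psi_2(\varepsilon_j)
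   -\tfrac12\bigl\{\rho m_1^2+\kappa(\rho)m_2^2\bigr\}.
\end{align*}
Summing over $j$ gives \eqref{eq:identity}.

\subsubsection{Consistency and rates}

We bound $\Gamma_n$ from below and $\Delta_n$ from above. By Lemma
\ref{lem:lln}, the matrix
$\Gamma(\theta)=\diag(\nu(g_{a,i}(\cdot,\theta)))$ is continuous in $\theta$, and
\begin{equation}\label{eq:Gamma}
 \sup_{\theta\in\Theta}|\Gamma_n(\theta)-\Gamma(\theta)|\cip0 .
\end{equation}
At $\ts$ we have $\rho_i=1$, so $g_{a,i}=f_{a,i}^2=d_{a,i}^2$, with integral
$G_{a,i}$. Thus $\Gamma(\ts)=\cI(\ts)$.

The $(a,i)$ diagonal entry of $\Gamma(\theta)$ vanishes only if
$d_{a,i}(\cdot,\theta)=0$ $\nu$-almost everywhere. If
$\theta_{a,i}\ne\ts_{a,i}$, this is excluded by Assumption \ref{as:id}, applied
to $\ts$ with this one coordinate changed. If $\theta_{a,i}=\ts_{a,i}$, it is
excluded by $G_{a,i}>0$. By compactness, there is $c>0$ such that
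$\Gamma(\theta)\ge2cI_{2N}$ on $\Theta$. By \eqref{eq:Gamma}, the event
\[
 A_n=\{\Gamma_n(\theta)\ge cI_{2N}\text{ for all }\theta\in\Theta\}
\]
has probability tending to one.

Each coordinate of $\Delta_n$ is a function $F(\alpha_i,\gamma_i)$ of two real
variables, and
\begin{align*}
 F(\alpha_i,\gamma_i)-F(\alpha_i^\star,\gamma_i^\star)
 &=\int_{\alpha_i^\star}^{\alpha_i}\partial_1F(s,\gamma_i^\star)\,ds
 +\int_{\gamma_i^\star}^{\gamma_i}\partial_2F(\alpha_i^\star,t)\,dt\\
 &\quad+\int_{\alpha_i^\star}^{\alpha_i}\!\int_{\gamma_i^\star}^{\gamma_i}
 \partial_1\partial_2F(s,t)\,dt\,ds .
\end{align*}
Each integrand is $M_{a,n}$ applied to the corresponding derivative of
$f_{a,i}$. By Lemma \ref{lem:clt}(i), it is bounded in $L^1(\mathbb P)$,
uniformly in $n$, $s$ and $t$. Take absolute values inside the integrals and
extend each range to all parameter values within $\delta$ of the true one.
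Fubini's theorem gives
\begin{equation}\label{eq:Delta}
 \sup_n\,\E\sup_{\theta\in\Theta,\ |\theta-\ts|\le\delta}
 |\Delta_n(\theta)-\Delta_n(\ts)|\le C(\delta+\delta^2),\qquad\delta>0 .
\end{equation}
Lemma \ref{lem:clt}(i) also bounds $\Delta_n(\ts)$. With
$\delta=\operatorname{diam}\Theta$, we obtain
$\sup_\theta|\Delta_n(\theta)|=O_p(1)$.

Let $\hat u_n=D_n(\hat\theta_n-\ts)$. On $A_n$, identity \eqref{eq:identity}
gives
\[
 0\le\HH_n(\hat\theta_n)-\HH_n(\ts)
 \le|\hat u_n|\sup_{\theta\in\Theta}|\Delta_n(\theta)|-\frac c2\,|\hat u_n|^2 .
\]
Hence $\hat u_n=O_p(1)$. In particular $\hat\theta_n\cip\ts$, since
$D_n^{-1}\to0$.

\subsubsection{Asymptotic normality}

Write $\cI=\cI(\ts)$. For $\lambda\in\R^{2N}$, apply Lemma \ref{lem:clt}(ii) to
$f_a=\sum_i\lambda_{a,i}f_{a,i}(\cdot,\ts)$. Terms with different $i$ have
disjoint supports, so $\nu(f_1^2+f_2^2)=\lambda^\top\cI\lambda$. By the
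Cram\'er--Wold device, $\Delta_n(\ts)\cil N(0,\cI)$, and so
\[
 \tilde u_n:=\cI^{-1}\Delta_n(\ts)\cil N(0,\cI^{-1}).
\]

Let $\theta_n$ be any random points of $\Theta$ with
$u_n=D_n(\theta_n-\ts)=O_p(1)$. Then $\theta_n\cip\ts$. Hence
$\Gamma_n(\theta_n)\cip\cI$ by \eqref{eq:Gamma}, and
$\Delta_n(\theta_n)-\Delta_n(\ts)\cip0$ by \eqref{eq:Delta} and Markov's
inequality. Completing the square in \eqref{eq:identity},
\[
 \HH_n(\theta_n)-\HH_n(\ts)
 =\tfrac12|\cI^{1/2}\tilde u_n|^2-\tfrac12|\cI^{1/2}(u_n-\tilde u_n)|^2+o_p(1).
\]
Since $\ts$ is an interior point, $\tilde\theta_n=\ts+D_n^{-1}\tilde u_n$ lies in
$\Theta$ with probability tending to one; redefine it as $\ts$ otherwise. Apply
the last display to $\hat\theta_n$ and to $\tilde\theta_n$, and subtract:
\[
 0\le\HH_n(\hat\theta_n)-\HH_n(\tilde\theta_n)
 =-\tfrac12|\cI^{1/2}(\hat u_n-\tilde u_n)|^2+o_p(1).
\]
Thus $\hat u_n-\tilde u_n\cip0$, and the theorem follows. \qed

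\subsection{Proof of Corollary \ref{cor:student}}

Each diagonal entry of $\hat\cI_n$ has the form $\nu_n(f_{\hat\theta_n})$, where
$f\in\cP$ and $\nu(f_{\ts})=G_{a,i}$. Lemma \ref{lem:lln} and
$\hat\theta_n\cip\ts$ give the first claim. The second follows from Theorem
\ref{thm:main} and Slutsky's lemma. \qed

\subsection{Proof of Remark \ref{rem:null}}\label{sec:null}

The coefficients are continuous in $x$, so it suffices to show that
$\nu(\cdot,i)$ has support $\R$. We use a barrier function, as in the classical
proof of the strong maximum principle. The support is nonempty because
$G_{1,i}>0$. Suppose that some $x_0$ lies at distance $r>0$ from it. Put
\[
 v(x)=\max\{(r+\delta)^2-(x-x_0)^2,\,0\},\qquad
 \varphi(x,z)=v(x)^3\,1_{\{z=i\}} .
\]
Then $\varphi$ is $C^2$ with compact support, so $\nu(\cA\varphi)=0$ by
\eqref{eq:dynkin} and stationarity. For $z\ne i$ we have
$\cA\varphi(x,z)=q_{zi}v(x)^3\ge0$. For $z=i$,
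\[
 \cA\varphi(x,i)=v(x)\bigl\{12\,\sigma_\star^2(x,i)(x-x_0)^2+O(v(x))\bigr\},
\]
uniformly in $x$ and $0<\delta\le1$. For small $\delta$, this is positive on
$\{r\le|x-x_0|<r+\delta\}$, a set of positive $\nu(\cdot,i)$-measure. It vanishes
when $|x-x_0|\ge r+\delta$, and the set $\{|x-x_0|<r\}$ is $\nu(\cdot,i)$-null.
Hence $\nu(\cA\varphi)>0$, a contradiction. \qed

\end{document}
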